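\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\innp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{The Size of Branch-and-Bound Trees\\ for Optimal Experiment Design with Gaussian Data}
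\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nodes branch-and-bound needs to choose the best $N$ out of $m$ Gaussian experiments for a model with $n$ parameters, when $N$ is proportional to $m$ and bounds come from the natural convex relaxation. For the D-criterion, the A-criterion and every criterion $\Tr(X^{-p})$, the answer is $\exp(\Theta(\min\{m,n^{3/2}\}))$. The upper bound holds, up to a factor $m$, for every choice of branching variables under best-bound search. The lower bound, proved for $\log m\le n^{1/25}$, holds for arbitrary disjunctions and also for the number of cuts in outer approximation. If $m=o(n^{3/2})$, we obtain the exact exponent: $\binom mN^{1-o(1)}$ nodes or cuts are necessary, as in complete enumeration.
\end{abstract}

\section{Introduction}

In the \emph{Optimal Experiment Design Problem (OEDP)}, one is given candidate experiments $\vv_1,\dots,\vv_m\in\R^n$ and has to select $N$ of them. The quality of a selection is a convex function of its information matrix, so dropping integrality gives a convex problem, the \emph{natural relaxation}.

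\citet{hendrych} solve OEDP by branch-and-bound over this relaxation, with a Frank-Wolfe method at the nodes. They compare it with another branch-and-bound method and with outer approximation on randomly generated instances. Two of their observations motivate this paper. On independent data, the optimal design is found early and the remaining effort goes into raising the lower bound. Moreover, instances become much harder when $n$ grows relative to $m$.

Their theory concerns the work at a single node. We ask about the other factor in the running time: \emph{how many nodes does a proof of optimality take on random data?}

One might expect the exponent to be $m$, the number of variables, or $n^2$, the dimension of the space of information matrices. For Gaussian data it is $\min\{m,n^{3/2}\}$. Section~\ref{sec:problem} gives the precise statement. Section~\ref{sec:properties} analyzes the relaxation at the root, and Section~\ref{sec:trees} derives the bounds on the tree.

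\subsection{Related work}

Branch-and-bound for OEDP goes back to \citet{welch}. Later methods include those of \citet{ahipasaoglu}, \citet{ponte} and \citet{hendrych}. Worst-case hardness and integrality gaps are studied by \citet{nikolov} and \citet{lau}. \citet{harman} discard candidates using the relaxed optimum, and report that on Gaussian data the number of survivors depends only weakly on $m$. We know of no earlier bounds on the tree size for random OEDP.

The closest results concern random binary \emph{linear} programs. \citet{dey21} and \citet{borst} show that best-bound search builds a polynomial tree if the number of constraints is fixed. We take from them the reduction of the tree size to counting knapsack solutions, with reduced costs as weights and the integrality gap as capacity. Our estimates of the weights and the capacity are different, and we match the resulting bound from below.

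Exponential lower bounds are known for random knapsack problems \citep{chvatal}, for general disjunctions on constructed and perturbed polytopes \citep{dey23}, and for outer approximation of a ball \citep{hijazi}. Arguments with midpoints of integer points, which we use in Section~\ref{sec:few}, are standard there and in \citet{lubin}. Our certificates are close to those of \citet{basu}. The leave-one-out technique is familiar from high-dimensional statistics \citep{elkaroui}.

\subsection{Contribution}

\paragraph{An upper bound for every branching rule.} Best-bound search needs at most $m\exp(O(n^{3/2}))$ nodes, however large $m$ is. The tree is therefore polynomial for $n=O((\log m)^{2/3})$.

\paragraph{A matching lower bound.} Any covering of the designs by convex sets on which the relaxation proves optimality has $\exp(\Omega(\min\{m,n^{3/2}\}))$ members. This remains true if only half of the root gap has to be closed. The main step shows that the relaxed optimum has order $\min\{m,n^{3/2}\}$ entries that are far from integral.

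\paragraph{The exact exponent for few experiments.} For $m=o(n^{3/2})$, no such covering improves on the exponent of complete enumeration. This range contains the proportions of $m$, $n$ and $N$ used for the Optimal Problems of \citet{hendrych}.

\subsection{Notation}

We write $|\vx|=\sum_i x_i$ and $\innp{X}{Y}=\Tr(XY)$ for symmetric matrices. The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices. Unless stated otherwise, constants $c,K,K_1,\ldots>0$ and those implied by $\lesssim,\gtrsim,\asymp,O(\cdot)$ depend only on the parameters $\alpha$ and $p$ below. \emph{With high probability} means with probability tending to one as $n\to\infty$.

\section{The optimal experiment design problem with Gaussian data}\label{sec:problem}

Fix $p\ge0$ and $\alpha\in(0,1/2)$. The rows $\vv_i$ of $A\in\R^{m\times n}$ are independent standard Gaussian vectors, and $C$ is a deterministic matrix. Throughout, we assume
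\[
\alpha m\le N\le(1-\alpha)m,\qquad 2\le n\le(1-\alpha)N,\qquad 0\preccurlyeq C\preccurlyeq (m/\alpha) I .
\]
The information matrix is $X(\vx)=C+A^\intercal\diag(\vx)A$. In the terminology of \citet{hendrych}, $C=0$ is the Optimal Problem and $C\succ0$ is the Fusion Problem. Let $h(t)=-\log t$ if $p=0$ and $h(t)=t^{-p}/p$ if $p>0$. We study
\begin{equation}\tag{OEDP}
f_{\mathbb Z}=\min\bigl\{f(\vz):\vz\in\cP\cap\{0,1\}^m\bigr\},\qquad f(\vx)=m\Tr h\bigl(X(\vx)/m\bigr),
\end{equation}
where $\cP=\{\vx\in[0,1]^m:|\vx|=N\}$. Points of $\cP\cap\{0,1\}^m$ are called \emph{designs}. Almost surely, all of them have a nonsingular information matrix.

The case $p=0$ is the D-criterion, $p=1$ is the A-criterion, and $p>0$ is the generalized trace-inverse criterion. An increasing transformation of $f$ changes neither the trees nor the exact certificates below, so the logarithmic variants are covered as well.

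Let $\vx^*$ be the minimizer of $f$ over $\cP$ of least norm, $\cF$ the set of its fractional coordinates, and $\Gamma=f_{\mathbb Z}-f(\vx^*)$ the \emph{root gap}.

\subsection{Trees, cuts and certificates}

\begin{definition}[Tree size]
Consider branch-and-bound that solves the node relaxations exactly, always selects an open node with the smallest bound, and branches on a variable that is not yet fixed. Let $T$ be the largest number of nodes over all choices of branching variables.
\end{definition}

\begin{definition}[Certificate]
A \emph{certificate with tolerance $\gamma\ge0$} is a family of convex subsets of $\cP$ that covers all designs, such that $f\ge f_{\mathbb Z}-\gamma$ on each member. Let $\chi_\gamma$ be the least size of such a family, and let $\chi=\chi_0$.
\end{definition}

The leaves of a finished tree form a certificate, so $\chi\le T$. This is true for any disjunctions, node order and primal heuristics, and for any node bound that is at most the minimum of $f$ over the node. Frank-Wolfe dual bounds and conic reformulations of $f$ give such bounds. A region removed by bound tightening counts as a leaf.

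Outer approximation stops once it has affine minorants $\ell_1,\dots,\ell_L$ of $f$ with $\max_a\ell_a(\vz)\ge f_{\mathbb Z}$ for all designs $\vz$. The sets $\{\vx\in\cP:\ell_a(\vx)\ge f_{\mathbb Z}\}$ then form a certificate. Hence $L\ge\chi$, no matter how the master problems are solved.

Our result is stated in terms of
\[
\mu=\min\{m,n^{3/2}\}\qquad\text{and}\qquad\tau=n^2/m .
\]

\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\E\log\chi\lesssim\mu$ and $\E\log(1+T/m)\lesssim\mu$.
\item[(b)] For every $\eta>0$ there is $c_\eta>0$ such that, if $n$ is sufficiently large and $\log m\le n^{1/25}$, then with probability at least $1-\eta$ each of
\[
\log T,\qquad\log\chi,\qquad\log\chi_{\Gamma/2},\qquad\Gamma/\tau,\qquad|\cF|
\]
lies between $c_\eta\mu$ and $\mu/c_\eta$.
\item[(c)] If $m=o(n^{3/2})$, then $\chi=\binom mN^{1-o(1)}$ with high probability. If $m=O(n)$, then with high probability $\chi\ge\binom mN\exp(-O(\sqrt n\log n))$.
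\end{enumerate}
\end{theorem}

The intuition for the exponent is as follows. The relaxation ranks the experiments by a score, and the $m$ scores spread over a range of order $\sqrt n$. Selecting an experiment lowers its own score by order $\tau$. Experiments within $\tau$ of the cutoff are therefore undecided, and there should be about $m\tau/\sqrt n=n^{3/2}$ of them. The difficulty is that the scores and the cutoff depend on all of the data, through a matrix with about $n^2$ free entries.

\section{Properties of the relaxation}\label{sec:properties}

Part (a) is trivial for bounded $m$, so from now on $m$ exceeds a sufficiently large constant.

\subsection{Conditioning and restricted isometry}

Let $\cX=\{X:a_0mI\preccurlyeq X\preccurlyeq a_1mI\}$, with the constants $a_0,a_1$ of Lemma~\ref{lm:cond}. Let $I_n=[n-n^{2/3},n+n^{2/3}]$, and let $A_i(s)$ be the matrix $A$ with row $i$ rescaled to squared length $s$.

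\begin{definition}
The matrix $A$ is \emph{conditioned} if $X(\vx)\in\cX$ for all $\vx\in[0,1]^m$ with $|\vx|\ge N-1$. It is \emph{regular} if, in addition, $\norm{\vv_j}^2\in I_n$ for all $j$ and
\begin{equation}\label{eq:rip}
\tfrac12 n\norm{\vd}\le\Bigl\|\sum_jd_j\vv_j\vv_j^\intercal\Bigr\|\le2n\norm{\vd}
\end{equation}
for all $\vd$ with $\sum_jd_j=0$ and at most $n^{7/4}$ nonzero entries.
\end{definition}

The next two lemmas are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lm:cond}
There are constants $a_0,a_1>0$ such that $A$ is conditioned with probability at least $1-2e^{-m/2}$.
\end{lemma}

\begin{lemma}\label{lm:reg}
If $\log m\le n^{1/25}$, then with high probability $A$ is regular, and so is $A_i(s)$ for every $i$ and every $s\in I_n$.
\end{lemma}

The function $F(X)=m\Tr h(X/m)$ has gradient $-B(X)$, where $B(X)=(X/m)^{-p-1}$. The eigenvalues of its Hessian are $1/m$ times the divided differences of $h'$ at the eigenvalues of $X/m$ \citep[Chapter~V]{bhatia}. Hence, for $X,Y\in\cX$, all eigenvalues of $B(X)$ are $\asymp1$, and
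\begin{align}
\norm{B(X)-B(Y)}&\lesssim\norm{X-Y}/m,\label{eq:smooth}\\
\innp{B(X)-B(Y)}{Y-X}&\gtrsim\norm{X-Y}^2/m,\label{eq:monotone}\\
F(Y)-F(X)+\innp{B(X)}{Y-X}&\asymp\norm{X-Y}^2/m.\label{eq:bregman}
\end{align}

\subsection{Scores and reduced costs}

Put $X^*=X(\vx^*)$ and $B=B(X^*)$. The \emph{score} of experiment $j$ is $b_j=\vv_j^\intercal B\vv_j$, and $b_{(k)}$ denotes the $k$-th largest score. The point $\vx^*$ maximizes $\sum_jb_jx_j$ over $\cP$. Thus every $\nu\in[b_{(N+1)},b_{(N)}]$ is a \emph{cutoff}, meaning that
\begin{equation}\label{eq:kkt}
b_j>\nu\ \Rightarrow\ x^*_j=1,\qquad b_j<\nu\ \Rightarrow\ x^*_j=0 .
\end{equation}
We define reduced costs and a smoothed count of the undecided experiments by
\[
r_j=\dist\bigl(b_j,[b_{(N+1)},b_{(N)}]\bigr),\qquad\Psi=\sum_{j=1}^me^{-r_j/\tau}.
\]
Note that $\max\{2,|\cF|\}\le\Psi\le m$. By \eqref{eq:kkt}, every $\vx\in\cP$ satisfies
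\begin{equation}\label{eq:linear}
\ell(\vx):=\sum_jb_j(x^*_j-x_j)=\sum_j|b_j-\nu|\,|x_j-x_j^*|\ge\sum_jr_j|x_j-x^*_j| .
\end{equation}
The affine function $\ell$ vanishes on the face $\cP^*=\{\vx\in\cP:x_j=x_j^*\text{ for all }j\notin\cF\}$. If $A$ is conditioned, then \eqref{eq:bregman} gives
\begin{equation}\label{eq:expansion}
f(\vx)-f(\vx^*)-\ell(\vx)\asymp\norm{X(\vx)-X^*}^2/m\qquad(\vx\in\cP).
\end{equation}
In that case $\sum_jb_j=\innp{B}{A^\intercal A}\lesssim mn$, and so
\begin{equation}\label{eq:cutoffsize}
b_{(N-1)}\lesssim n .
\end{equation}

\subsection{Removing one experiment}

Fix an index $i$ and write $\vv_i=\sqrt s\,\vw$ with $\norm{\vw}=1$. Then $s$ is chi-squared with $n$ degrees of freedom and is independent of $\vw$ and the other rows. Its density is $O(n^{-1/2})$.

Let $\vx'$ minimize $f$ over $\{\vx\in[0,1]^m:x_i=0,\ |\vx|=N-\frac12\}$. Put $X'=X(\vx')$, $B'=B(X')$, and $b_j'=\vv_j^\intercal B'\vv_j$ for all $j$. For $k\in\{N-1,N,N+1\}$, let $\nu_k$ and $\nu'_k$ be the $k$-th largest entries of $(b_j)_{j\ne i}$ and $(b_j')_{j\ne i}$, respectively.

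The number $\nu_N$ is a cutoff for $\vx^*$. The half-integral budget ensures that $\nu_N'$ is a cutoff for $\vx'$ on the coordinates $j\neq i$. The matrix $X'$ is unique by strict convexity of $F$, and neither $B'$ nor $\nu_k'$ depends on $\vv_i$. Hence
\begin{equation}\label{eq:threshold}
b_i'-\nu_k'=(s-\sigma_k)\,\vw^\intercal B'\vw,\qquad\text{where }\sigma_k=\frac{\nu'_k}{\vw^\intercal B'\vw}\text{ is independent of }s .
\end{equation}

\begin{lemma}\label{lm:loo}
If $A$ is conditioned, then for all $j$ and all $k\in\{N-1,N,N+1\}$,
\[
\norm{X^*-X'}\lesssim n+s,\qquad|b_j-b_j'|\lesssim\frac{\norm{\vv_j}^2(n+s)}m,\qquad|\nu_k-\nu_k'|\lesssim\frac{n(n+s)}m .
\]
\end{lemma}

\begin{proof}
Let $\Delta=X^*-X'$. By \eqref{eq:smooth}, we have $B\preccurlyeq(1+\varepsilon)B'$ and $B'\preccurlyeq(1+\varepsilon)B$ with $\varepsilon\lesssim\norm\Delta/m$. These relations pass to the scores and to their order statistics. With \eqref{eq:cutoffsize}, we obtain
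\begin{equation}\label{eq:scores}
|b_j-b_j'|\lesssim\norm{\vv_j}^2\norm\Delta/m,\qquad|\nu_k-\nu'_k|\le\varepsilon\nu_k\lesssim n\norm\Delta/m .
\end{equation}
The cutoff conditions for $\vx^*$ and $\vx'$ make every term of the following sum nonnegative:
\[
0\le\sum_{j\ne i}(x_j^*-x_j')\bigl[(b_j-\nu_N)-(b_j'-\nu_N')\bigr]
=\innp{B-B'}{\Delta}-x_i^*(b_i-b_i')-\bigl(\tfrac12-x_i^*\bigr)(\nu_N-\nu_N').
\]
By \eqref{eq:monotone} and \eqref{eq:scores}, this implies $\norm\Delta^2/m\lesssim(n+s)\norm\Delta/m$. Thus $\norm\Delta\lesssim n+s$, and \eqref{eq:scores} gives the other two bounds.
\end{proof}

\begin{proposition}\label{pr:psi}
We have $\E\Psi\lesssim\mu$.
\end{proposition}

\begin{proof}
Unless $i$ has rank $N$ or $N+1$ among the scores, $r_i=|b_i-\nu_k|$ for some $k\in\{N-1,N+1\}$. Fix $i$ and such a $k$, and suppose that $A$ is conditioned.

If $s\ge Kn$ for a large constant $K$, then $b_i\gtrsim s$ and \eqref{eq:cutoffsize} give $b_i-\nu_k\ge n$. If $s<Kn$, then Lemma~\ref{lm:loo} and \eqref{eq:threshold} give $|b_i-\nu_k|\ge c|s-\sigma_k|-O(\tau)$. Integrating over $s$ first, we find
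\[
\E\bigl[\mathbf 1_{\{A\text{ conditioned}\}}\,e^{-|b_i-\nu_k|/\tau}\bigr]\lesssim e^{-n/\tau}+\E e^{-c|s-\sigma_k|/\tau}\lesssim\frac\tau{\sqrt n}.
\]
Summing over $i$ and $k$ and using Lemma~\ref{lm:cond} yields $\E\Psi\lesssim1+m\tau/\sqrt n+me^{-m/2}\lesssim n^{3/2}$. Finally, $\Psi\le m$.
\end{proof}

\subsection{Fractionality of the relaxed optimum}

We now prove a converse of Proposition~\ref{pr:psi}. As one experiment is made longer, its weight moves from $0$ to $1$. We show that it does so slowly, while the weight vector as a whole moves only a bounded distance. Let $Z=\dist(\vx^*,\{0,1\}^m)$.

\begin{proposition}\label{pr:frac}
For all $c_*,\eta>0$ there is $c'>0$ with the following property. If $n$ is sufficiently large, $m\ge c_*n^{3/2}$ and $\log m\le n^{1/25}$, then $\Prob(Z^2\ge c'n^{3/2})\ge1-\eta$.
\end{proposition}

\begin{proof}
In this proof, constants may also depend on $c_*$. Note that $\tau\lesssim\sqrt n$. Let $\E_0$ denote the expectation restricted to the event that $A$ is regular. On this event, Lemma~\ref{lm:loo} gives
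\begin{equation}\label{eq:K1}
|b_j-b_j'|+|\nu_N-\nu_N'|\le K_1\tau\qquad\text{for all }j .
\end{equation}

\emph{Step 1: the threshold $\sigma_N$ is a typical squared length.}
Given the other rows, $b_i'$ has mean $\Tr B'$ and variance $2\norm{B'}^2$. Regularity implies $\norm{B'}\lesssim\sqrt n$, which is a condition on the other rows only. Hence $\E_0|b_i'-\Tr B'|\lesssim\sqrt n$. For regular $A$, we also have $|\Tr B-\Tr B'|\le\sqrt n\norm{B-B'}\lesssim\tau$. Thus $\E_0|b_i-\Tr B|\lesssim\sqrt n$, and by symmetry the same holds for every score.

At least $\alpha m$ scores lie weakly on each side of $\nu_N$, so $\alpha m|\nu_N-\Tr B|\le\sum_j|b_j-\Tr B|$. It follows that $\E_0|b_i-\nu_N|\lesssim\sqrt n$. Using \eqref{eq:threshold}, \eqref{eq:K1} and $\E|s-n|\lesssim\sqrt n$, we conclude that
\[
\E_0|\sigma_N-n|\lesssim\sqrt n .
\]

\emph{Step 2: a good event that does not involve $s$.}
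Let $J=\{j\ne i:|b_j'-\nu_N'|\le K_1\tau\}$. For regular $A$, every $j\in J$ has $r_j\le2K_1\tau$, so $|J|\lesssim\Psi$. Let $G_i$ be the event that
\[
A_i(s)\text{ is regular for all }s\in I_n,\qquad|J|+1\le n^{7/4},\qquad|\sigma_N-n|\le K_\eta\sqrt n .
\]
It depends only on $\vw$ and the other rows. By Lemma~\ref{lm:reg}, Proposition~\ref{pr:psi}, Step~1 and Markov's inequality, we can choose $K_\eta$ so that $\Prob(G_i)\ge1-\eta/2$ for large $n$.

\emph{Step 3: the optimum as a function of $s$.}
Assume $G_i$. For $s\in I_n$, let $\vx(s)$ be the relaxed optimum for $A_i(s)$ and $X_s$ its information matrix. We claim that
\begin{equation}\label{eq:lipschitz}
\norm{\vx(t)-\vx(s)}\le K_2\min\{1,|t-s|/\tau\}\qquad(s,t\in I_n).
\end{equation}
Let $\vd=\vx(t)-\vx(s)$. By \eqref{eq:kkt} and \eqref{eq:K1}, the coordinate $x_j(s)$ for $j\notin J\cup\{i\}$ is determined by the sign of $b_j'-\nu_N'$. So $\vd$ is supported on $J\cup\{i\}$. By \eqref{eq:rip}, the matrix
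\[
H=d_i\,s\,\vw\vw^\intercal+\sum_{j\ne i}d_j\vv_j\vv_j^\intercal
\]
satisfies $\norm H\asymp n\norm\vd$. The matrix $Y=X_s+H$ is the information matrix of $\vx(t)$ for the data $A_i(s)$. Hence $Y\in\cX$ and $\norm{X_t-Y}\le|t-s|$. Both $X_s$ and $X_t$ are within $O(n)$ of $X'$ by Lemma~\ref{lm:loo}. Thus $\norm H\lesssim n$ and $\norm\vd\lesssim1$.

Optimality of $\vx(s)$ and of $\vx(t)$ gives
\[
\innp{B(X_s)}H\le0,\qquad\innp{B(X_t)}{H+d_i(t-s)\vw\vw^\intercal}\ge0 .
\]
Together with \eqref{eq:monotone}, \eqref{eq:smooth} and $n\le m$, we obtain
\begin{align*}
\tau\norm\vd^2\lesssim\innp{B(X_s)-B(Y)}H
&\le-\innp{B(X_t)}H+\innp{B(X_t)-B(Y)}H\\
&\lesssim|t-s|\bigl(\norm\vd+\norm H/m\bigr)\lesssim|t-s|\,\norm\vd .
\end{align*}
This proves \eqref{eq:lipschitz}.

By \eqref{eq:kkt}, \eqref{eq:threshold} and \eqref{eq:K1}, there is a constant $K_3$ with $x_i(\sigma_N-K_3\tau)=0$ and $x_i(\sigma_N+K_3\tau)=1$. Both arguments lie in $I_n$ for large $n$. By \eqref{eq:lipschitz}, there is an interval of length $\gtrsim\tau$ between them on which $x_i(s)\in[\frac14,\frac34]$. This interval is within $(K_\eta+O(1))\sqrt n$ of $n$, where the chi-squared density is at least a positive multiple of $n^{-1/2}$. Therefore, on $G_i$,
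\begin{equation}\label{eq:hit}
\Prob\bigl(s\in I_n,\ x_i^*\in[\tfrac14,\tfrac34]\bigm|\vw,(\vv_j)_{j\ne i}\bigr)\ge\frac{\beta\tau}{\sqrt n}=\frac{\beta n^{3/2}}m
\end{equation}
with a constant $\beta>0$ that also depends on $\eta$.

\emph{Step 4: double counting.}
Let $Z_i=\dist(\vx(n),\{0,1\}^m)$, which does not depend on $s$. If $G_i$ holds and $s\in I_n$, then $|Z-Z_i|\le K_2$ by \eqref{eq:lipschitz}. For $\rho\ge K_2$, inequality \eqref{eq:hit} thus gives
\[
\frac{\beta n^{3/2}}m\,\Prob(G_i,\ Z_i\le2\rho)\le\Prob\bigl(x_i^*\in[\tfrac14,\tfrac34],\ Z\le3\rho\bigr).
\]
We sum over $i$. The left-hand side is the same for every $i$. If $Z\le3\rho$, then at most $144\rho^2$ coordinates lie in $[\frac14,\frac34]$, so the right-hand sides sum to at most $144\rho^2$. Hence
\[
\Prob(Z\le\rho)\le\Prob(G_i^{c})+\Prob(s\notin I_n)+\Prob(G_i,\ Z_i\le2\rho)\le\frac\eta2+o(1)+\frac{144\rho^2}{\beta n^{3/2}} .
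\]
The choice $\rho^2=\beta\eta n^{3/2}/576$ completes the proof.
\end{proof}

\section{Bounds on the tree size}\label{sec:trees}

\subsection{The upper bound}

\begin{proposition}\label{pr:upper}
If $A$ is conditioned, then $\Gamma\lesssim\tau|\cF|\le\tau\Psi$, $\log\chi\lesssim\Psi$ and $\log(1+T/m)\lesssim\Psi$.
\end{proposition}

\begin{proof}
Dependent rounding \citep{srinivasan} gives a random design $\vz$ with mean $\vx^*$ whose coordinates have nonpositive pairwise covariances. It lies in $\cP^*$, so $\ell(\vz)=0$. For $j\in\cF$ we have $\norm{\vv_j}^2\lesssim b_j=b_{(N)}\lesssim n$. Since $\innp{\vv_j\vv_j^\intercal}{\vv_k\vv_k^\intercal}\ge0$ for all $j,k$,
\[
\E_{\vz}\norm{X(\vz)-X^*}^2\le\sum_{j\in\cF}\norm{\vv_j}^4\lesssim n^2|\cF| .
\]
Now \eqref{eq:expansion} gives $\Gamma\lesssim\tau|\cF|$.

Following \citet{dey21} and \citet{borst}, let $\cK$ be the family of index sets $S$ with $\sum_{j\in S}r_j\le\Gamma$. Then
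\[
|\cK|\le e^{\Gamma/\tau}\prod_j\bigl(1+e^{-r_j/\tau}\bigr)\le e^{\Gamma/\tau+\Psi}=e^{O(\Psi)} .
\]
Let $\bar\vx=\lfloor\vx^*\rfloor$, which agrees with $\vx^*$ wherever $r_j>0$. On the convex set $\{\vx\in\cP:\ell(\vx)\ge\Gamma\}$ we have $f\ge f_{\mathbb Z}$. By \eqref{eq:linear}, every design outside it differs from $\bar\vx$ on a member of $\cK$. Covering these designs by singletons gives $\chi\le|\cK|+1$.

Best-bound search branches only at nodes whose bound is at most $f_{\mathbb Z}$. At such a node, let $S$ be the set of variables fixed to a value different from that in $\bar\vx$. Since $f\ge f(\vx^*)+\ell$, inequality \eqref{eq:linear} shows that $S\in\cK$. All fixings at the node agree with the binary vector obtained from $\bar\vx$ by flipping $S$. The nodes that agree with a given binary vector form a path with at most $m$ branchings. Hence $T\le2m|\cK|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
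Combine Propositions~\ref{pr:psi} and~\ref{pr:upper}. If $A$ is not conditioned, use $\chi\le T\le2^{m+1}$. By Lemma~\ref{lm:cond}, this case adds $O(1)$ to the expectations.
\end{proof}

\subsection{The lower bound for few experiments}\label{sec:few}

When $m$ is small compared with $n^{3/2}$, all designs have nearly the same value. The midpoint of any two distant designs is then better than the best design.

\begin{proposition}\label{pr:midpoint}
If $m\le n^{3/2}$, then with high probability all pairs of designs satisfy
\begin{equation}\label{eq:midpoint}
f\Bigl(\frac{\vz+\vz'}2\Bigr)\le f_{\mathbb Z}+Km\sqrt n-c\tau\norm{\vz-\vz'}^2 .
\end{equation}
Consequently, for every $\gamma\ge0$,
\begin{equation}\label{eq:balls}
\chi_\gamma\ge\binom mN\Big/\sum_{j\le R}\binom mj,\qquad\text{where }R=\frac{Km\sqrt n+\gamma}{c\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tilde h$ equal $h$ on $[a_0,\infty)$ and the tangent of $h$ at $a_0$ on $[0,a_0]$. Define $\tilde f$ like $f$, with $\tilde h$ in place of $h$. Then $\tilde f$ is convex and $\tilde f\le f$, with equality on $\cP$ if $A$ is conditioned.

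The map $\sigma\mapsto\tilde h(\sigma^2)$ is $O(1)$-Lipschitz. The eigenvalues of $X(\vz)$ are the squared singular values of the matrix obtained by stacking $C^{1/2}$ and $\diag(\vz)^{1/2}A$. The vector of singular values is a $1$-Lipschitz function of a matrix. Hence $\tilde f(\vz)$ is an $O(\sqrt{mn})$-Lipschitz function of $A$. Gaussian concentration \citep[Theorem~5.6]{boucheron} gives
\begin{equation}\label{eq:conc}
\Prob\bigl(|\tilde f(\vz)-\E\tilde f(\vz)|>\tfrac12Km\sqrt n\bigr)\le2e^{-2m}.
\end{equation}
The mean is the same for all designs. By a union bound, with high probability every design has $f(\vz)\le f_{\mathbb Z}+Km\sqrt n$.

If $A$ is regular, then \eqref{eq:bregman} and \eqref{eq:rip} show that
\[
f(\vz)+f(\vz')-2f\Bigl(\frac{\vz+\vz'}2\Bigr)\gtrsim\tau\norm{\vz-\vz'}^2 .
\]
This proves \eqref{eq:midpoint}. A member of a certificate contains the midpoint of any two of its designs. These designs therefore have Hamming distance at most $R$, which gives \eqref{eq:balls}.
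\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Singletons give $\chi\le\binom mN$, and $\log\binom mN\asymp m$. For $\gamma=0$ we have $R\asymp m^2/n^{3/2}=o(m)$. The logarithm of the denominator in \eqref{eq:balls} is at most $R\log(em/R)$. This is $o(m)$, and it is $O(\sqrt n\log n)$ if $m=O(n)$.
\end{proof}

\begin{remark}[Repetitions]
Suppose that experiment $j$ may be run up to $u_j$ times, where $1\le u_j\le\bar u$. Then \eqref{eq:balls} holds with $\sqrt n$ replaced by $\sqrt{\bar un}$. Indeed, the Lipschitz constant behind \eqref{eq:conc} grows by $\sqrt{\bar u}$, and there are at most $4^m$ feasible integer points. Each of them majorizes the binary designs, and $\E\tilde f$ is convex and symmetric. So its mean is at least that of a binary design, and \eqref{eq:midpoint} follows for binary $\vz,\vz'$ as before.
\end{remark}

\subsection{The lower bound in general}

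For larger $m$, most designs are far from optimal and can be discarded together. We therefore consider only designs on the optimal face.

\begin{proposition}\label{pr:lower}
Let $A$ be regular, let $\Psi\le n^{5/3}$, and let $n$ be sufficiently large. Then
\[
\Gamma\gtrsim\tau Z^2\qquad\text{and}\qquad\log\chi_{\Gamma/2}\ge c\,\Gamma/\tau-\log(m+1).
\]
\end{proposition}

\begin{proof}
Let $\vz$ be an optimal design and $\vd=\vz-\vx^*$. At most $e\Psi$ indices have $r_j\le\tau$. Every other index in the support of $\vd$ has $|d_j|=1$ and contributes more than $\tau$ to $\ell(\vz)\le\Gamma$. By Proposition~\ref{pr:upper}, the support has size $O(\Psi)$, which is at most $n^{7/4}$. Now \eqref{eq:expansion} and \eqref{eq:rip} give $\Gamma\gtrsim\tau\norm\vd^2\ge\tau Z^2$.

Since $|\cF|\le\Psi$, the same two estimates give $f(\vx)\le f(\vx^*)+K\tau\norm{\vx-\vx^*}^2$ on $\cP^*$. Let $Q$ be a member of a certificate with tolerance $\Gamma/2$. Every point of the convex set $Q\cap\cP^*$ is then at distance at least $\rho=\sqrt{\Gamma/(2K\tau)}$ from $\vx^*$. So there is a unit vector $\va$ with $\va^\intercal(\vx-\vx^*)\ge\rho$ on $Q\cap\cP^*$.

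Let $\boldsymbol\zeta$ have independent Bernoulli coordinates with means $x_j^*$. Hoeffding's inequality gives $\Prob(\boldsymbol\zeta\in Q\cap\cP^*)\le e^{-2\rho^2}$. If a sum of independent Bernoulli variables has an integer mean, then that mean is a most likely value \citep{darroch}. Hence $\boldsymbol\zeta$ is a design in $\cP^*$ with probability at least $1/(m+1)$. The certificate must therefore have at least $e^{2\rho^2}/(m+1)$ members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We have $\chi_{\Gamma/2}\le\chi\le T$ and $\log m=o(\mu)$. The upper bounds follow from Propositions~\ref{pr:psi} and~\ref{pr:upper} and Markov's inequality. By Lemma~\ref{lm:reg} and Proposition~\ref{pr:psi}, the hypotheses of Proposition~\ref{pr:lower} hold with high probability. By Propositions~\ref{pr:upper} and~\ref{pr:lower}, it remains to bound $\Gamma/\tau$ from below by a multiple of $\mu$.

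Let $c_*\le1$ be a small constant and suppose that $m\le c_*n^{3/2}$. There are two designs at Hamming distance at least $2\alpha m$. For them, \eqref{eq:midpoint} gives
\[
\Gamma\ge2c\alpha\tau m-Km\sqrt n\ge(2c\alpha-Kc_*)\tau m\gtrsim\tau\mu .
\]
If $m>c_*n^{3/2}$, then Propositions~\ref{pr:frac} and~\ref{pr:lower} give $\Gamma\gtrsim c'\tau n^{3/2}$ with probability at least $1-\eta/2$.
\end{proof}

Table~\ref{tab:summary} collects the results. On $\cX$, a difference $\gamma$ in $f$ corresponds to a relative difference of order $\gamma/(mn)$ in the matrix mean $(\frac1n\Tr X^{-p})^{-1/p}$, which is $\det(X)^{1/n}$ for $p=0$. The last column uses this scale.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\toprule
Range & $\log\chi$ & Fractional variables & Relative root gap\\
\midrule
$m=o(n^{3/2})$ & $(1-o(1))\log\binom mN$ & $\Theta(m)$ & $\Theta(n/m)$\\[2pt]
$n^{3/2}\lesssim m\le\exp(n^{1/25})$ & $\Theta(n^{3/2})$ & $\Theta(n^{3/2})$ & $\Theta(n^{5/2}/m^2)$\\
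\bottomrule
\end{tabular}
\caption{Orders in probability, for every fixed $p\ge0$.}
\label{tab:summary}
\end{table}

\begin{remark}[Tolerances]
If $m/n\to\infty$, the root bound eventually meets any fixed relative tolerance. The lower bound then concerns exact optimality, or halving the root gap. If $m=O(n)$, then \eqref{eq:balls} shows that for every $\varepsilon>0$ some fixed positive relative tolerance still requires $\binom mN^{1-\varepsilon}$ nodes or cuts.
\end{remark}

\section{Conclusion}

On Gaussian data, proving a design optimal with the natural relaxation takes $\exp(\Theta(\min\{m,n^{3/2}\}))$ nodes. Below $m\asymp n^{3/2}$ the exponent is that of enumeration, and above it the number of parameters alone determines its order. For $N=\lfloor1.5n\rfloor$, the smallest certificate has about $2^{0.61m}$ members if $n=\lfloor m/10\rfloor$ and about $2^{0.95m}$ if $n=\lfloor m/4\rfloor$. These statements are asymptotic and do not predict node counts at the sizes tested by \citet{hendrych}.

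Branching rules, general disjunctions and heuristics can change the exponent by at most a constant factor. Our lower bound does not cover methods that replace $f$ by a stronger function agreeing with it on the designs, or that use integrality to cut in the epigraph space. Whether such methods lower the exponent is open, as is the case $N=o(m)$.

\appendix
\section{Additional proofs}\label{sec:appendix}

Lemma~\ref{lm:cond} is a standard net argument. Restricted isometry results of the type \eqref{eq:rip} are due to \citet{adamczak} and \citet{fengler}. We give a short proof for our range, using the reduction to indicator vectors of \citet{bourgain}.

\subsection{Conditioning}

\begin{proof}[Proof of Lemma~\ref{lm:cond}]
The largest singular value of $A$ is at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. Assume this, and take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^n$ points.

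Let $A_S$ consist of $N-1$ rows of $A$. If its smallest singular value is below $\varepsilon\sqrt m$, then some net point $\mathbf y$ has $\norm{A_S\mathbf y}\le4\varepsilon\sqrt m$. A chi-squared variable with $k$ degrees of freedom is at most $t$ with probability at most $(et/k)^{k/2}$. So for fixed $S$ and $\mathbf y$, the latter inequality has probability at most $(K\varepsilon)^{N-1}$, with $K\ge1$.

Since $N-1-n\ge\alpha^2m/2$, the union bound is at most $(6K)^m\varepsilon^{\alpha^2m/2}$. This is below $e^{-m/2}$ for a small constant $\varepsilon$.

Every $\vx\in[0,1]^m$ with $|\vx|\ge N-1$ dominates a convex combination of indicator vectors of sets of size $N-1$. Thus $\varepsilon^2mI\preccurlyeq X(\vx)\preccurlyeq(9+1/\alpha)mI$. We set $a_0=\varepsilon^2/2$ and $a_1=2(9+1/\alpha)$. On the same event, $A$ then remains conditioned when the squared length of one row is multiplied by a factor in $[\frac12,2]$.
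\end{proof}

\subsection{Restricted isometry}

\begin{proof}[Proof of Lemma~\ref{lm:reg}]
We have $\Prob(\norm{\vv_j}^2\notin I_n)\le2\exp(-n^{1/3}/8)$. So with high probability all squared lengths lie in $I_n$. The matrices $Y_j=\vv_j\vv_j^\intercal-I$ then satisfy $\norm{Y_j}^2=(1+o(1))n^2$ uniformly.

Write $Y_S=\sum_{j\in S}Y_j$. For a fixed symmetric matrix $H$, the tail bound for Gaussian quadratic forms gives
\[
\Prob\Bigl(|\innp{Y_S}H|>2\norm H\bigl(\sqrt{|S|u}+u\bigr)\Bigr)\le2e^{-u}.
\]
For disjoint sets $S,S'$ with $1\le|S'|\le|S|$, apply this conditionally with $H=Y_{S'}$ and $u=4|S|\log m$. There are at most $m^{2q}$ such pairs with $|S|=q$. Hence, with high probability, all of them satisfy
\[
|\innp{Y_S}{Y_{S'}}|\le16\,|S|\,\norm{Y_{S'}}\log m .
\]

Let $k=n^{7/4}$, and let $\Lambda$ be the maximum of $\norm{\sum_jd_jY_j}$ over unit vectors $\vd$ with at most $k$ nonzero entries. For disjoint sets of size at most $k$, we obtain
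\[
|\innp{Y_S}{Y_{S'}}|\le16\Lambda\sqrt k\,\log m\,\sqrt{|S||S'|}.
\]
Let $\va\ge0$ have norm at most one and at most $k$ nonzero entries, and put $S_t=\{j:a_j>t\}$. Then $\va=\int_0^1\mathbf 1_{S_t}\,dt$ and
\[
\int_0^1\sqrt{|S_t|}\,dt\le\int_0^1\min\{\sqrt k,1/t\}\,dt\lesssim\log m .
\]
Splitting into positive and negative parts, we get
\[
\Bigl|\Bigl\langle\sum_ja_jY_j,\sum_ja'_jY_j\Bigr\rangle\Bigr|\lesssim\Lambda\sqrt k\log^3m=o(n)\Lambda
\]
for all disjointly supported $\va,\va'$ with norm at most one and at most $k$ nonzero entries each. Here we used $\frac78+\frac3{25}<1$.

The off-diagonal part of $\norm{\sum_jd_jY_j}^2$ is four times the average of such inner products over all bipartitions of the support of $\vd$. Thus, uniformly over the unit vectors in question,
\[
\Bigl|\,\bigl\|\textstyle\sum_jd_jY_j\bigr\|^2-n^2\Bigr|\le o(n^2)+o(n)\Lambda .
\]
Taking the maximum shows that $\Lambda=O(n)$, and so $\norm{\sum_jd_jY_j}=(1+o(1))n\norm\vd$. If $\sum_jd_j=0$, then $\sum_jd_jY_j=\sum_jd_j\vv_j\vv_j^\intercal$, which proves \eqref{eq:rip}.

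Passing from $A$ to $A_i(s)$ with $s\in I_n$ changes this sum by at most $2n^{2/3}\norm\vd$, so \eqref{eq:rip} persists. The matrix $A_i(s)$ is conditioned by the last statement in the proof of Lemma~\ref{lm:cond}.
\end{proof}

\end{document}
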